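\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bL}{\bar L}
\newcommand{\bl}{\bar\lambda}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Trim}{Trim}

\title{The Blessing of Many Agents: Near-Optimal Independent Learning\\ in Strongly Monotone Static Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

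\begin{abstract}
An agent that sees only its own noisy rewards needs about $\eps^{-2}$ rounds to estimate a payoff to accuracy $\eps$. We show that a large population of such agents can find an $\eps$-Nash equilibrium exponentially faster. In every Lipschitz, strongly monotone static mean-field game with $N\gtrsim1/\eps$ players, independent learners with bandit feedback reach expected exploitability $\eps$ in
\[
O\Big(\log^2(1/\eps)\Big(1+\frac1{N\eps^2}\Big)\Big)
\]
rounds. They use no messages, identities or shared randomness, and the hidden constant is polynomial in the parameters of the game.

Both terms are needed. A coordinator who pools all observations requires $\Omega(1/(N\eps^2))$ rounds. Independent learners also require $\Omega(\log^2(1/\eps)/(\log\log(1/\eps))^3)$ rounds, however numerous they are. Down to the scale $1/N$ of one agent's influence, the minimax exploitability after $T$ rounds is therefore $\exp(-\widetilde\Theta(\sqrt T))+\widetilde\Theta(1/\sqrt{NT})$.
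\end{abstract}

\section{Introduction}

Commuters choosing roads and clients choosing servers play games with very many participants. Each participant typically observes one noisy number per round, its own reward. Learning an equilibrium from this information alone is called \emph{independent learning} (IL).

\citet{ych} introduced a model of IL in static mean-field games (SMFGs) and gave finite-sample guarantees for it. For strongly monotone payoffs and bandit feedback, their algorithm has exploitability $\widetilde O(N^{3/4}/\sqrt T+N^{-1/3})$ after $T$ rounds with $N$ agents. They attribute the slow rate in $T$, and the growth of the first term with $N$, to the independence of the learners. They also ask whether the second term can be improved.

The underlying question is how much independence really costs. A single agent collects $T$ samples, which suggests that $1/\sqrt T$ is the best possible rate. The population collects $NT$ samples, but has no apparent way to share them.

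We answer this question for strongly monotone games. Strong monotonicity forces rewards to react to the population's average behavior, and the agents can use this reaction to pool their samples. The correct rate has $N$ in the \emph{denominator}. Independence does have a price, which is about $\log^2(1/\eps)$ rounds.

\subsection{Game Formulation}

We use the model of \citet{ych}. There are $N\ge2$ agents and $K\ge2$ actions. Let $\Delta$ be the probability simplex on the actions, with vertices $e_a$, and let $F:\Delta\to[0,1]^K$ be an unknown payoff map. In round $t$:
\begin{enumerate}
\item Each agent $i$ chooses an action $a^i_t$. This determines $\widehat\mu_t=\frac1N\sum_ie_{a^i_t}$.
\item With \textbf{bandit feedback}, agent $i$ observes $r^i_t=F_{a^i_t}(\widehat\mu_t)+n^i_t(a^i_t)$, where $n^i_t\in\R^K$ is noise. With \textbf{full feedback}, it observes the vector $F(\widehat\mu_t)+n^i_t$.
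\end{enumerate}
No agent observes $\widehat\mu_t$, or the actions or rewards of another agent.

\subsection{Learning Objectives}

\begin{definition}[Exploitability]
For a profile $\pi=(\pi^1,\dots,\pi^N)\in\Delta^N$, let $V^i_a(\pi)$ be the expectation of $F_a(\widehat\mu)$ when agent $i$ plays $a$ and each $j\ne i$ independently plays $\pi^j$. The exploitability of agent $i$ is
\[
\Ex^i(\pi)=\max_aV^i_a(\pi)-\sum_a\pi^i(a)V^i_a(\pi).
\]
\end{definition}

\begin{definition}[Independent learning]
In a $T$-round IL algorithm, each action of agent $i$ is a function of the round number, its private randomness and its own earlier observations. After round $T$, the agent returns a policy $\pi^i$ computed from the same information. The algorithm is \emph{$\eps$-accurate} on a class of games if $\E[\Ex^i(\pi)]\le\eps$ for every game in the class and every $i$.
\end{definition}

\textbf{Goal.} We seek the least $T$ for which an $\eps$-accurate algorithm exists. As in \citet{ych}, the criterion concerns the returned policies in the unregularized $N$-player game.

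\subsection{Summary of Contributions}

\begin{enumerate}
\item \textbf{Pooled rates with bandit feedback.} For every $\eps\ge C/N$, we give an $\eps$-accurate algorithm with $T\le C\log^2(1/\eps)(1+1/(N\eps^2))$ (Theorem~\ref{thm:upper}). In particular, $O(\log^2N)$ rounds suffice to reach exploitability $1/\sqrt N$. The payoffs need not be differentiable, separable or potential, and the equilibrium may lie on the boundary of $\Delta$.
\item \textbf{The statistical limit.} Even a coordinator needs $\Omega(1/(N\eps^2))$ rounds (Theorem~\ref{thm:pooled}). Thus IL loses at most a factor $O(\log^2(1/\eps))$ against centralized learning in this whole range of $\eps$.
\item \textbf{The price of independence.} Every IL algorithm needs $\Omega(\log^2(1/\eps)/(\log\log(1/\eps))^3)$ rounds, even with full feedback, identities and shared randomness (Theorem~\ref{thm:lower}). For $N\ge\eps^{-2}$, this determines the round complexity up to a factor $(\log\log(1/\eps))^3$. It also rules out uniform geometric convergence, which a coordinator of a large population can achieve.
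\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
&Feedback&Rounds&Population\\
\midrule
\citet{ych}&full&$O(\eps^{-5})$&$N\gtrsim\eps^{-3}$\\
\citet{ych}&bandit&$\widetilde O(\eps^{-13/2})$&$N\gtrsim\eps^{-3}$\\
Theorem~\ref{thm:upper}&bandit&$O(k^2+k^2/(N\eps^2))$&$N\gtrsim\eps^{-1}$\\
Theorems~\ref{thm:pooled} and~\ref{thm:lower}&full&$\Omega(k^2/\log^3k+1/(N\eps^2))$&$N\ge\eps^{-1}$\\
\bottomrule
\end{tabular}
\caption{Strongly monotone SMFGs, with $k=\log(1/\eps)$. The first two rows come from tuning the parameters of the published bounds to the target $\eps$. Our upper bound assumes more about the noise and about what the agents know; see Section~\ref{sec:ass}.}
\end{table}

\subsection{Related Work and Comparisons}

\textbf{Mean-field games.} Mean-field games originate with \citet{ll} and \citet{hmc}. The closest work to ours is \citet{ych}. We take from it the model, the variational inequality (VI) viewpoint, and the observation that the agents' iterates must be kept together. That work uses Tikhonov regularization for this purpose, and we use voting. Under strong monotonicity, \citet{bevz} and \citet{gbdmo} prove last-iterate rates for mirror-prox, which become geometric under a support condition. Their methods are centralized and evaluate the payoff map exactly.

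\textbf{Bandit learning in games.} Payoff-based learning has been analyzed in strongly monotone games \citep{blm} and in congestion games \citep{cxfd,mkf}. In the decentralized algorithms of these works, each player estimates payoffs from its own samples. We know of no earlier guarantee for SMFGs that beats $\eps^{-2}$ rounds under private noise of constant variance.

\textbf{Multi-player bandits.} Signalling through rewards is an established idea. \citet{bp} use collisions to approach centralized regret, and \citet{ss} treat noisy collisions with error-correcting codes. These protocols give the players separate turns and rely on one player visibly changing another's reward. In an SMFG that effect is $O(1/N)$, and our algorithm can stop long before $N$ turns have passed.

\textbf{Distributed computation.} Our voting procedure uses repeated amplification of a small bias, as in the noisy majority protocol of \citet{fhk}. There the agents exchange messages over a specified channel. Here the channel is an unknown nonlinear function of the population average. Computing sums by simultaneous transmission is studied by \citet{ng}. Describing a number by its residue, when the receiver already knows it roughly, is standard in distributed quantization \citep{lds}. The union bound over transcripts in Lemma~\ref{lem:response} is the description-length argument of \citet{dwork}.

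\subsection{Organization and Notations}

Section~\ref{sec:ass} states the assumptions, and Section~\ref{sec:vi} gives a VI that describes the $N$-player game to accuracy $O(1/N)$. Section~\ref{sec:vote} constructs the voting procedure. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds.

\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean, and $\Pi_X$ is the Euclidean projection onto $X$. We write $x_+=\max(x,0)$ and $\clip(x)=\max(-1,\min(x,1))$. A point $p\in X$ \emph{solves the VI for $G$ on $X$} if $\langle G(p),p-q\rangle\ge0$ for all $q\in X$. Equivalently, $p=\Pi_X(p+\eta G(p))$ for any $\eta>0$. A solution exists when $G$ is continuous and $X$ is nonempty, compact and convex \citep[Corollary~2.2.5]{fp}.

\section{Assumptions on Payoffs and Examples}\label{sec:ass}

\begin{assumption}[Lipschitz, strongly monotone payoffs]\label{ass:F}
For some $L,\lambda>0$ and all $p,q\in\Delta$,
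\[
\|F(p)-F(q)\|\le L\|p-q\|,\qquad\langle F(p)-F(q),p-q\rangle\le-\lambda\|p-q\|^2.
\]
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
The variables $n^i_t(a)$ are independent of each other and of the agents' private randomness. Their laws do not depend on $t$, and $\E\exp(u\,n^i_t(a))\le\exp(\sigma^2u^2/2)$ for all $u\in\R$.
\end{assumption}

Assumption~\ref{ass:F} is the strongly monotone setting of \citet{ych}. Assumption~\ref{ass:noise} is the usual sub-Gaussian condition for stochastic bandits, and is stronger than their bounded-variance condition. The noise laws are unknown, and may be asymmetric and different for different actions. Unlike their algorithm, ours is given valid values of $L$, $\lambda$ and $\sigma$.

By weakening these values, we assume $\lambda\le1\le L$ and $\sigma\ge1$. In Sections~\ref{sec:vi}--\ref{sec:upper} and the appendix, $C$, $1/c$ and the factors hidden by $O(\cdot)$ are bounded by fixed polynomials in $KL\sigma/\lambda$. They never depend on $N$ or $\eps$.

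\begin{example}
Assumption~\ref{ass:F} holds for congestion payoffs $F_a(p)=f_a(p(a))$ when each $f_a$ has slopes in $[-L,-\lambda]$. After rescaling, it still holds if we add a skew-symmetric linear map, which in general destroys the potential structure.
\end{example}

\begin{remark}[Monotonicity alone gives no speedup]\label{rem:const}
A constant map $F$ is monotone, and its rewards carry no information about other agents. With standard Gaussian noise and $F=(\frac12\pm8\eps,\frac12)$, each agent must identify the better action from its own samples. This takes $\Omega(\eps^{-2})$ rounds for every $N$.
\end{remark}

\section{The VI Approximation at Finite $N$}\label{sec:vi}

Replacing $\widehat\mu$ by its mean can change payoffs by order $1/\sqrt N$, which is too much for our purposes. We work instead with
\[
B(p)=\E\big[F(\widehat\mu)\ \big|\ a^1,\dots,a^N\text{ i.i.d.\ with law }p\big].
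\]
The next lemma shows that $B$ is strongly monotone at distances larger than $O(1/N)$.

\begin{lemma}[The averaged operator]\label{lem:B}
Let $\bl=\lambda/4$ and $\nu=\sqrt KL^2/(\lambda^2N)$. The map $B$ is $\sqrt KL$-Lipschitz. For all $p,q\in\Delta$, all profiles $\pi$ and all $i,a$,
\begin{align}
|V^i_a(\pi)-B_a(p)|&\le L\Big(\frac1N\sum_j\|\pi^j-p\|_1+\frac2N\Big),\label{eq:VB}\\
\langle B(p)-B(q),p-q\rangle&\le-\bl\big(\|p-q\|^2-\nu^2\big).\label{eq:mono}
\end{align}
\end{lemma}

\begin{proof}
Actions with laws $p$ and $q$ can be coupled to differ with probability $\|p-q\|_1/2$. Changing one action moves $\widehat\mu$ by at most $\sqrt2/N$. Using such a coupling independently for each agent gives the Lipschitz bound and \eqref{eq:VB}.

For \eqref{eq:mono}, let $\widehat\mu,\widehat\mu'$ be the coupled empirical distributions for $p,q$. Put $d=p-q$, $D=\widehat\mu-\widehat\mu'$ and $\Psi=F(\widehat\mu)-F(\widehat\mu')$. Then $\E D=d$ and $\E\|D-d\|^2\le\|d\|_1/N\le\sqrt K\|d\|/N$. By Assumption~\ref{ass:F} and Young's inequality,
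\begin{align*}
\langle\E\Psi,d\rangle
&=\E\langle\Psi,D\rangle-\E\langle\Psi,D-d\rangle
\le-\lambda\E\|D\|^2+L\,\E\big[\|D\|\|D-d\|\big]\\
&\le-\frac\lambda2\E\|D\|^2+\frac{L^2}{2\lambda}\E\|D-d\|^2
\le-\frac\lambda2\|d\|^2+\frac\lambda2\nu\|d\|
\le-\frac\lambda4(\|d\|^2-\nu^2).\qedhere
\end{align*}
\end{proof}

\section{Pooling Observations through Congestion}\label{sec:vote}

Suppose that each agent holds a private \emph{ballot} $b^i\in[-1,1]$. We show how every agent can learn the sign of $\bar b=\frac1N\sum_ib^i$, even when $\bar b$ is far below its own noise level. We then use such votes to estimate payoffs. All probabilities in this section are conditional on the history before the procedure in question starts.

We need one concentration bound, proved in Appendix~\ref{app:conc}.

\begin{lemma}[Concentration of the mean ballot]\label{lem:conc}
Consider at most $2M$ rounds. In round $t$, agent $i$ draws a pair $(a^i_t,w^i_t)$ consisting of an action and a weight in $[-1,1]$. Suppose these pairs are independent over $(i,t)$ and independent of the noise. Fix $\theta^i\in[-1,2]$ and $0<\kappa\le32/\lambda$, and let
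\[
b^i=\clip\Big(\frac\kappa M\sum_tw^i_t(r^i_t-\theta^i)\Big).
\]
Then $\P(|\bar b-\E\bar b|>u)\le4\exp(-cu^2NM)$ for all $u>0$.
\end{lemma}

\subsection{Amplifying a Small Majority}

A \emph{stage of length $M$} consists of $M$ pairs of rounds and uses only actions 1 and 2. The two rounds of a pair are labelled $+$ and $-$. In each round, agent $i$ tosses a fresh fair coin to choose one of two roles.
\begin{itemize}
\item \emph{Speak.} Play action 1 with probability $(1\pm b^i)/2$, using the label of the round, and action 2 otherwise. Record $0$.
\item \emph{Listen.} Play uniformly on $\{1,2\}$. Record the reward if the action was 2, and minus the reward if it was 1.
\end{itemize}
Let $D^+_t,D^-_t$ be the agent's records in pair $t$. Its new ballot is $\clip(Y^i)$, where
\[
Y^i=\frac\kappa M\sum_{t=1}^M(D^+_t-D^-_t),\qquad\kappa=\frac{32}\lambda.
\]
The paired rounds make the clipping error proportional to $\bar b$. As a result, a stage of constant length amplifies even a very small majority.

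\begin{lemma}[One stage]\label{lem:stage}
If $\bar b\ge16L/(\lambda N)$ and $M\ge32\kappa^3L\sigma^2$, then for every $i$,
\[
\E Y^i\ge4\bar b,\qquad\E\clip(Y^i)\ge3\min(\bar b,1/16).
\]
\end{lemma}

\begin{proof}
Write $F_a(x)$ for $F_a(xe_1+(1-x)e_2)$. By Assumption~\ref{ass:F}, the function $\phi=F_2-F_1$ has slopes in $[2\lambda,2L]$. Extend it to $\R$ with slope $2\lambda$.

Fix $i$, and let $S^\pm$ count the other agents who play action 1 in a round labelled $\pm$. These are sums of independent Bernoulli variables with means $\frac12\pm\frac{b^j}4$. Their variances are equal, and $\E S^+-\E S^-=(N\bar b-b^i)/2$.

We use the mean central limit theorem \citep{gold}: a sum of independent centered variables $X_j$ with total variance $v>0$ is within $1$-Wasserstein distance $\sum_j\E|X_j|^3/v$ of $\mathcal N(0,v)$. For centered Bernoulli variables this bound is at most 1. Thus $S^+$ and $S^-$ are each within distance 1 of a Gaussian, and these two Gaussians are translates of each other. Since
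\[
\E D^\pm_t=\tfrac14\E\big[F_2(S^\pm/N)-F_1((S^\pm+1)/N)\big]
\]
is within $\sqrt2L/(4N)$ of $\frac14\E\phi(S^\pm/N)$, we obtain
\[
\E(D^+_t-D^-_t)\ge\frac14\Big(\lambda\bar b-\frac\lambda N-\frac{4L}N\Big)-\frac{\sqrt2L}{2N}\ge\frac{\lambda\bar b}4-\frac{2L}N\ge\frac{\lambda\bar b}8.
\]
This proves $\E Y^i\ge4\bar b$.

Each record has second moment at most $2\sigma^2$, so $\operatorname{Var}Y^i\le4\kappa^2\sigma^2/M\le1/256$. If $\E Y^i\ge1/4$, then $\E\clip(Y^i)\ge1/4-1/16$ and we are done.

Suppose that $\E Y^i<1/4$. By the Wasserstein bounds, the count $S^+_t$ in each $+$ round can be coupled with a variable $\widetilde S_t$ distributed as $S^-$, so that $\E|S^+_t-\widetilde S_t|\le N\bar b/2+3$. Do this independently for each $t$. Define $\widetilde D_t$ from the same role, action and noise as $D^+_t$, but with count $\widetilde S_t$. Then
\[
|D^+_t-\widetilde D_t|\le\Gamma_t:=\sqrt2L|S^+_t-\widetilde S_t|/N,\qquad\E\Gamma_t\le L\bar b.
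\]
The variable $\widetilde Y=\frac\kappa M\sum_t(\widetilde D_t-D^-_t)$ is symmetric, so $\E\widetilde Y=\E\clip(\widetilde Y)=0$.

Let $\Omega$ be the event $\max(|Y^i|,|\widetilde Y|)>1$. Conditionally on one pair $(S^+_t,\widetilde S_t)$, both $Y^i$ and $\widetilde Y$ have mean at most $1/4+\kappa/M\le1/2$ in absolute value, and variance at most $4\kappa^2\sigma^2/M$. Chebyshev's inequality gives $\P(\Omega\mid S^+_t,\widetilde S_t)\le32\kappa^2\sigma^2/M$. The function $x-\clip(x)$ is 1-Lipschitz and vanishes on $[-1,1]$. Therefore
\[
|\E Y^i-\E\clip(Y^i)|\le\E\big[|Y^i-\widetilde Y|\mathbf 1_\Omega\big]\le\frac\kappa M\sum_t\E[\Gamma_t\mathbf 1_\Omega]\le\frac{32\kappa^3L\sigma^2}M\,\bar b\le\bar b.\qedhere
\]
\end{proof}

From now on, fix a margin $\gamma$ with $16L/(\lambda N)\le\gamma\le1/32$, and put
\[
T_\gamma=\log(1/\gamma)\Big(1+\frac1{N\gamma^2}\Big).
\]

\begin{lemma}[Voting]\label{lem:vote}
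There is a procedure \textsc{Vote} of fixed length $O(T_\gamma)$ in which each agent outputs a sign. If $|\bar b|\ge\gamma$, then each given agent outputs the sign of $\bar b$ with probability at least $1-\gamma^3$.
\end{lemma}

\begin{proof}
Let $J$ be the least integer with $2^J\gamma\ge1/16$. Run stages $j=0,\dots,J-1$ with lengths
\[
M_j=\Big\lceil C\Big(1+\frac{\log(1/\gamma)}{N4^j\gamma^2}\Big)\Big\rceil.
\]
Then run one stage of length $\lceil C\log(1/\gamma)\rceil$ and output the sign of $Y^i$. The total length is $O(T_\gamma)$.

Negating all ballots exchanges the $+$ and $-$ rounds, so we may assume $\bar b\ge\gamma$. Suppose the mean ballot is at least $2^j\gamma$ before stage $j$. By Lemma~\ref{lem:stage}, its expectation after the stage is at least $3\cdot2^j\gamma$. By Lemma~\ref{lem:conc}, it is at least $2^{j+1}\gamma$ except with probability $\gamma^4$. Hence it is at least $1/16$ before the last stage, except with probability $J\gamma^4\le\gamma^3/2$.

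In that case $\E Y^i\ge1/4$ in the last stage. The records of agent $i$ are independent over rounds and, after centering, $O(\sigma)$-sub-Gaussian. So $\P(Y^i\le0)\le\gamma^3/2$ when $C$ is large enough.
\end{proof}

\subsection{From Votes to Estimates}

In a \emph{test}, agent $i$ holds a threshold $\theta^i$, which it first truncates to $[-1,2]$. It forms a ballot in one of two ways and then runs \textsc{Vote}.
\begin{itemize}
\item \emph{Average test} for private numbers $v^i\in[0,1]$. Set $b^i=(v^i-\theta^i)/2$.
\item \emph{Payoff test} for action $a$ under a profile $\pi$. Play $\pi^i$ for $M=\lceil CT_\gamma\rceil$ rounds and set
\[
b^i=\clip\Big(\frac1{4M}\sum_{t=1}^M\mathbf 1\{a^i_t=a\}(r^i_t-\theta^i)\Big).
\]
\end{itemize}

\begin{lemma}[Payoff ballots]\label{lem:payoff}
In a payoff test, with probability at least $1-\gamma^3$,
\begin{equation}\label{eq:payoff}
\Big|\bar b-\frac1{4N}\sum_i\pi^i(a)\big(V^i_a(\pi)-\theta^i\big)\Big|\le\gamma.
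\end{equation}
\end{lemma}

\begin{proof}
Before clipping, the ballot has mean $\pi^i(a)(V^i_a(\pi)-\theta^i)/4$. Given all actions, it equals a number in $[-\frac12,\frac12]$ plus a $\sigma/(4\sqrt M)$-sub-Gaussian variable. So clipping changes its mean by at most $Ce^{-cM}\le\gamma/2$. Now apply Lemma~\ref{lem:conc} with $u=\gamma/2$.
\end{proof}

Binary search cannot be used directly, because agents may leave a nearly tied vote with different answers. The following procedure tolerates such disagreement.

In \textsc{Locate}$(w,s)$, agent $i$ starts from a rough estimate $x^i$ of a common target. Let $m=\lceil6w/s\rceil+1$. The agents run $m$ tests. In test $j\in\{0,\dots,m-1\}$, the threshold of agent $i$ is a point of $s(j+m\mathbb Z)$ nearest to $x^i$. The agent returns the largest of its thresholds in $[x^i-w,x^i+w]$ for which it obtained the answer $+$. If there is none, it returns $x^i-w$.

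\begin{lemma}[Refining an estimate]\label{lem:locate}
Let $y\in\R$, and let $I$ be a set of agents with $|x^i-y|\le w$ for all $i\in I$. Suppose that whenever all agents in $I$ use the same threshold $\theta$ and $|y-\theta|\ge s$, they all obtain the sign of $y-\theta$. Then every agent in $I$ returns a value within $2s$ of $y$.
\end{lemma}

\begin{proof}
Fix $i\in I$. Any $\theta\in s\mathbb Z\cap[x^i-w,x^i+w]$ is within $3w<ms/2$ of $x^{i'}$ for every $i'\in I$. So all of $I$ uses $\theta$ in the test for its residue class. The answer is $+$ if $\theta\le y-s$ and $-$ if $\theta\ge y+s$. The output is therefore at most $y+s$. It is at least $y-2s$, since either $x^i-w\ge y-2s$ or the window contains a grid point in $[y-2s,y-s]$.
\end{proof}

\section{Convergence in the Bandit Feedback Case}\label{sec:upper}

Projected ascent converges geometrically on a strongly monotone VI. Each step changes the payoffs by at most a constant multiple of the current error, so \textsc{Locate} can follow them with $O(1)$ tests per step. This accounts for the two logarithms in our bound: there are $O(\log(1/\eps))$ steps, and each vote has $O(\log(1/\eps))$ stages.

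Bandit feedback creates one further difficulty. A payoff test with margin of order $\eps$ resolves the payoff of an action of mass $p(a)$ only to accuracy about $\eps/p(a)$. Adding enough exploration to repair this would disturb the other payoffs. We instead \emph{freeze} the mass of an action once its payoff can no longer be measured well enough. An optimism bonus ensures that frozen actions do not become profitable deviations.

We first analyze a centralized version of this scheme with arbitrary small errors. We then show that independent agents can carry it out.

\subsection{Projected Ascent with Freezing}

Fix $\eps\in(0,1/2]$. Define the constants
\begin{gather*}
\bL=2\sqrt KL,\qquad A=\frac{48K\bL}{\bl},\qquad\eta=\frac{\bl}{\bL^2},\qquad\rho=\frac{\eta\bl}2,\\
\omega=\frac1{12K\bL},\qquad\zeta=\frac{\rho\omega}8,\qquad n=\Big\lceil\frac1\rho\log\frac A\omega\Big\rceil,
\end{gather*}
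and two quantities proportional to $\eps$,
\[
\alpha=\frac\eps{4K},\qquad\tau=\frac\alpha{(8K\bL A)^2}.
\]
The bonus is $\chi_a(p)=\alpha/(p(a)+\sqrt\alpha)$, and we put $G=B+\chi$. Each $\chi_a$ is decreasing and 1-Lipschitz in $p(a)$. Hence $G$ takes values in $[0,2]^K$, is $\bL$-Lipschitz, and satisfies \eqref{eq:mono}.

Let $R_h=4^{-h}$, and let $H$ be the largest $h$ with $R_h\ge K\tau$. We assume $\nu\le\zeta R_H$, which holds when $N\ge C/\eps$. Define
\begin{gather*}
\ell_h(p,a)=\big(p(a)+AR_h-\tau/R_h\big)_+,\qquad
X_h(p)=\{q\in\Delta:|q(a)-p(a)|\le\ell_h(p,a)\text{ for all }a\},\\
\Trim_h(q)=\frac{(q-\omega R_h\mathbf 1)_+}{\|(q-\omega R_h\mathbf 1)_+\|_1}.
\end{gather*}
We call $|q(a)-p(a)|\le\ell_h(p,a)$ the \emph{box constraint} of $a$.

An \emph{admissible run} starts at the uniform distribution $p_0$. In epoch $h=0,\dots,H-1$, it sets $q_0=p_h$ and chooses any $q_1,\dots,q_n,p_{h+1}\in\Delta$ with
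\begin{equation}\label{eq:adm}
\big\|q_{t+1}-\Pi_{X_h(p_h)}(q_t+\eta G(q_t))\big\|\le\zeta R_h,\qquad\|p_{h+1}-\Trim_h(q_n)\|\le\zeta R_h.
\end{equation}
The \emph{active} actions are $\cS_h=\{a:\ell_h(p_h,a)>0\}$, and the others are frozen. All actions are active at $h=0$. Let $p^*_h$ solve the VI for $G$ on $X_h(p_h)$.

\begin{lemma}[Error recurrence]\label{lem:epoch}
In an admissible run, for each $h\le H$ there is $c_h\in\R$ such that
\begin{equation}\label{eq:inv}
\big|\min\{p_h(a),\,c_h-G_a(p_h)\}\big|\le R_h\qquad\text{for all }a\in\cS_h.
\end{equation}
Moreover, the following hold in each epoch $h<H$.
\begin{enumerate}
\item[(i)] $\|p^*_h-p_h\|\le AR_h/8$ and $\|p_{h+1}-p_h\|\le AR_h/4$. Any two of $q_0,\dots,q_n,p_{h+1}$ are within $AR_h/3$ of each other.
\item[(ii)] $\cS_{h+1}\subseteq\cS_h$, and the box constraint of each $a\in\cS_{h+1}$ is strict at $p^*_h$.
\item[(iii)] If $p^*_h(a)\le\omega R_h/2$, then $p_{h+1}(a)\le\omega R_{h+1}/2$.
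\end{enumerate}
\end{lemma}

\begin{proof}
For $h=0$, take $c_0=\max_aG_a(p_0)$. Assume \eqref{eq:inv} for some $h<H$, and write $p,p^*,R$ for $p_h,p^*_h,R_h$.

\emph{Step 1: $\|p^*-p\|\le AR/8$.} This is trivial if $R\ge1/K$, so suppose $R<1/K$. Let $Z=\{a\in\cS_h:c_h-G_a(p)>R\}$. By \eqref{eq:inv}, we have $p(a)\le R$ on $Z$, and $|G_a(p)-c_h|\le R$ on $\cS_h\setminus Z$. A largest coordinate $a_0$ of $p$ satisfies $p(a_0)\ge1/K\ge\tau/R$. Thus $a_0\notin Z$ and $\ell_h(p,a_0)\ge AR$.

Form $\tilde p$ by lowering each coordinate $a\in Z$ to $(p(a)-\ell_h(p,a))_+$ and moving the removed mass to $a_0$. Then $\tilde p\in X_h(p)$ and $\|\tilde p-p\|\le2KR$. The vector $d=p^*-\tilde p$ sums to zero, vanishes outside $\cS_h$, and is nonnegative on $Z$. Hence
\[
\langle G(p),d\rangle=\sum_{a\in\cS_h}(G_a(p)-c_h)d(a)\le\sqrt KR\|d\|.
\]
Since $\langle G(p^*),d\rangle\ge0$, inequality \eqref{eq:mono} for $G$ gives
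\[
\bl(\|d\|^2-\nu^2)\le\langle G(\tilde p),d\rangle\le3K\bL R\|d\|.
\]
So $\|p^*-p\|\le2KR+\nu+3K\bL R/\bl\le AR/8$.

\emph{Step 2: the inner iteration.} Let $\Gamma(q)=\Pi_{X_h(p)}(q+\eta G(q))$. Projection is nonexpansive and $\Gamma(p^*)=p^*$, so
\[
\|\Gamma(q)-p^*\|^2\le(1-2\eta\bl+\eta^2\bL^2)\|q-p^*\|^2+2\eta\bl\nu^2.
\]
This implies $\|\Gamma(q)-p^*\|\le(1-\rho)\|q-p^*\|+\nu$. With \eqref{eq:adm} and $\nu\le\zeta R$, we get
\[
\|q_t-p^*\|\le(1-\rho)^tAR/8+\omega R/4.
\]
In particular $\|q_n-p^*\|\le\omega R/2$. Trimming moves a point by at most $2K\omega R$, so
\begin{equation}\label{eq:close}
\|p_{h+1}-p^*\|\le3K\omega R=R/(4\bL).
\end{equation}
These bounds prove (i). If $p^*(a)\le\omega R/2$, then $q_n(a)\le\omega R$ is trimmed to zero. Hence $p_{h+1}(a)\le\zeta R\le\omega R/8$, which is (iii).

\emph{Step 3: the next epoch.} If $a\in\cS_{h+1}$, then $p_{h+1}(a)+AR/4>4\tau/R$. By (i), $\ell_h(p,a)>AR/2$, which proves (ii). Let $c_{h+1}$ be the multiplier of the constraint $\sum_aq(a)=1$ in the optimality conditions for $p^*$. For each $a$ whose box constraint is strict, these conditions read
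\[
\min\{p^*(a),\,c_{h+1}-G_a(p^*)\}=0.
\]
Together with \eqref{eq:close}, this gives \eqref{eq:inv} for $h+1$.
\end{proof}

\begin{lemma}[Final gap]\label{lem:gap}
In an admissible run, $\max_aB_a(p_H)-\langle p_H,B(p_H)\rangle\le\eps/2$.
\end{lemma}

\begin{proof}
Write $p=p_H$. By Lemma~\ref{lem:epoch}(i), $\|p-p_h\|\le AR_h/3$ for every $h$. A largest coordinate $a_0$ of $p$ belongs to $\cS_H$, and hence to every $\cS_h$. Put $c^*=G_{a_0}(p)$. We show that for every action $a$,
\begin{equation}\label{eq:two}
B_a(p)\le c^*,\qquad p(a)\big(c^*-G_a(p)\big)\le\alpha.
\end{equation}
Since $p(a)\chi_a(p)\le\alpha$, the gap is then at most $\sum_ap(a)(c^*-B_a(p))\le2K\alpha=\eps/2$.

Fix $a$, and let $h\le H$ be the last index with $a\in\cS_h$. We claim that
\begin{equation}\label{eq:freeze}
R_h\,p(a)\le4K\tau,\qquad R_h\le4K\sqrt\tau.
\end{equation}
If $h=H$, this follows from $R_H<4K\tau$. Otherwise $p_{h+1}(a)+AR_h/4\le4\tau/R_h$, and both bounds follow because $p(a)\le p_{h+1}(a)+AR_h/12$. By the choice of $\tau$, \eqref{eq:freeze} implies
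\[
h\ge1,\qquad AR_h\le1/K,\qquad\chi_a(p)\ge\bL AR_h.
\]

We have $p_h(a_0)\ge1/K-AR_h/3>R_h$. Applying \eqref{eq:inv} to $a$ and $a_0$ gives $G_a(p_h)\le G_{a_0}(p_h)+2R_h$. Therefore
\[
G_a(p)-c^*\le2R_h+\tfrac23\bL AR_h\le\bL AR_h\le\chi_a(p).
\]
This is the first part of \eqref{eq:two}.

If $c^*-G_a(p)\le4\bL AR_h$, the second part follows from \eqref{eq:freeze}. Suppose instead that $c^*-G_a(p)>4\bL AR_h$. Let $j\in\{h-1,h\}$ with $j<H$. Then $\|p^*_j-p\|\le2AR_h$, so $G_a(p^*_j)<G_{a_0}(p^*_j)$. The box constraint of $a_0$ is strict at $p^*_j$. Thus $p^*_j(a)$ equals its lower limit $(p_j(a)-\ell_j(p_j,a))_+$, since otherwise moving mass from $a$ to $a_0$ would violate the VI.

For $j=h-1$, the box constraint of $a$ is also strict, so $p^*_{h-1}(a)=0$. For $h\le j<H$, we have $p^*_j(a)\le p_j(a)$: this was just shown for $j=h$, and $a$ is frozen afterwards. Repeated use of Lemma~\ref{lem:epoch}(iii) gives $p(a)\le\omega R_H/2$. Hence $p(a)(c^*-G_a(p))\le\omega R_H\le\alpha$.
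\end{proof}

\subsection{The Independent Learning Algorithm}

Let $\beta=\zeta/(36K^2L)$. In Algorithm~\ref{alg:main}, each agent computes its own copy of every step. It then uses average tests to move close to the population's mean copy.

\begin{algorithm}[h]
\caption{Projected ascent by voting, run by each agent $i$.}\label{alg:main}
\begin{algorithmic}[1]
\State $p^i\gets\mathbf 1/K$, \ $y^i\gets0\in\R^K$
\For{$h=0,\dots,H-1$}
\State $R\gets R_h$, \ $q^i\gets p^i$
\For{$t=0,\dots,n-1$}
\State $\pi^i\gets(1-K\beta R)q^i+\beta R\mathbf 1$
\State For each $a$, refine $y^i(a)$ by \textsc{Locate}$(2\bL AR,\,6KL\beta R)$ with payoff tests for $a$ under $\pi$.
\State $q^i\gets\textsc{Sync}\big(\Pi_{X_h(p^i)}(q^i+\eta y^i+\eta\chi(q^i))\big)$
\EndFor
\State $p^i\gets\textsc{Sync}(\Trim_h(q^i))$
\EndFor
\State \Return $p^i$
\Statex
\Statex \textsc{Sync}$(v^i)$: For each $a$, run \textsc{Locate}$(R,\beta R/(8K))$ from the estimate $v^i(a)$, with average tests for the numbers $v^i(a)$. Return the projection of the resulting vector onto $\Delta$.
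\end{algorithmic}
\end{algorithm}

The schedule is fixed in advance, so a wrong answer never puts an agent out of step. The number of tests is $Q=O(\log(1/\eps))$ and does not depend on $\gamma$. We take $\gamma=\eps/C$, with $C$ large enough that
\begin{equation}\label{eq:gamma}
\gamma\le\frac{\beta^2\tau}{8A},\qquad3Q\gamma^2\le\frac\eps4.
\end{equation}

\begin{theorem}[Convergence, bandit feedback]\label{thm:upper}
There is a constant $C$, polynomial in $KL\sigma/\lambda$, with the following property. Let Assumptions~\ref{ass:F} and~\ref{ass:noise} hold, and let $C/N\le\eps\le1/2$. Then Algorithm~\ref{alg:main} uses at most
\[
C\log^2(1/\eps)\Big(1+\frac1{N\eps^2}\Big)
\]
rounds of bandit feedback, and $\E[\Ex^i(p^1,\dots,p^N)]\le\eps$ for every agent $i$.
\end{theorem}

\begin{proof}
The condition on $N$ ensures $\gamma\ge16L/(\lambda N)$ and $\nu\le\zeta R_H$. The number of rounds is $O(QT_\gamma)$, as claimed.

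Call an agent \emph{good} if it outputs the correct sign in every vote with $|\bar b|\ge\gamma$. By Lemma~\ref{lem:vote}, each agent is good with probability at least $1-Q\gamma^3$. Let $\mathcal G$ be the event that at least $(1-\gamma)N$ agents are good and that \eqref{eq:payoff} holds in every payoff test. Markov's inequality and Lemma~\ref{lem:payoff} give $\P(\mathcal G)\ge1-2Q\gamma^2$. We now argue deterministically on $\mathcal G$.

Define $q_{t+1}$ and $p_{h+1}$ to be the averages, over all agents, of the inputs to the corresponding calls of \textsc{Sync}. We prove by induction along the execution that these points form an admissible run, and that in epoch $h$ every good agent has
\begin{equation}\label{eq:sync}
\|p^i-p_h\|_1\le\beta R,\qquad\|q^i-q_t\|_1\le\beta R\qquad(R=R_h).
\end{equation}
This holds initially. Any admissible initial segment extends to an admissible run, so Lemma~\ref{lem:epoch} applies to the points constructed so far.

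\emph{Payoff estimates.} Let $s=6KL\beta R$ and $a\in\cS_h$. Good agents have $\|\pi^i-q_t\|_1\le(2K+1)\beta R$. By \eqref{eq:VB}, every agent satisfies
\[
|V^i_a(\pi)-B_a(q_t)|\le L\big((2K+1)\beta R+2\gamma+2/N\big)\le s/2.
\]
By Lemma~\ref{lem:epoch}(i), \eqref{eq:sync} and $a\in\cS_h$, every good agent has
\[
\pi^i(a)\ge\frac\beta{2A}\big(q^i(a)+2AR\big)\ge\frac\beta{2A}\big(p_h(a)+AR\big)\ge\frac{\beta\tau}{2AR}.
\]
Suppose all good agents use a threshold $\theta\le B_a(q_t)-s$. Truncation preserves this inequality, since $s\le1$. By \eqref{eq:payoff} and \eqref{eq:gamma},
\[
\bar b\ge\frac{1-\gamma}4\cdot\frac{\beta\tau}{2AR}\cdot\frac s2-\frac\gamma2-\gamma\ge\frac{3\beta^2\tau}{8A}-\frac{3\gamma}2\ge\gamma.
\]
So all good agents obtain $+$. The case $\theta\ge B_a(q_t)+s$ is symmetric.

We also need the starting estimates to be within $2\bL AR$ of $B_a(q_t)$. This is clear in the first step. In a later step, $a$ was active in the preceding step, whose scale was at most $4R$. Inductively, a good agent's estimate is within $8s$ of $B_a$ at the preceding iterate. That iterate is within $4AR/3$ of $q_t$, so the starting error is at most $8s+4\bL AR/3\le2\bL AR$. Lemma~\ref{lem:locate} now gives
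\[
|y^i(a)-B_a(q_t)|\le2s\qquad\text{for all good $i$ and all }a\in\cS_h.
\]

\emph{Ascent and trimming.} Let $v^i$ be a good agent's input to \textsc{Sync} in an ascent step. Replacing $X_h(p^i)$ by $X_h(p_h)$ changes it by at most $4\beta R$, by Lemma~\ref{lem:proj} in the appendix. Projection onto $X_h(p_h)$ is nonexpansive and ignores the frozen coordinates of its argument. Hence
\[
\big\|v^i-\Pi_{X_h(p_h)}(q_t+\eta G(q_t))\big\|\le6\beta R+2s\sqrt K\le\zeta R/2.
\]
The map $\Trim_h$ is 4-Lipschitz in $\ell_1$, since its denominator is at least $1/2$. So in a trimming step we likewise have $\|v^i-\Trim_h(q_n)\|\le4\beta R\le\zeta R/2$. In both cases, the remaining agents move the average by at most $2\gamma\le\zeta R/2$. This proves \eqref{eq:adm}.

\emph{Synchronization.} Let $\bar v$ be the average input to \textsc{Sync}. Good inputs are within $2\zeta R\le R$ of $\bar v$. Put $s'=\beta R/(8K)$, and note that $s'\ge5\gamma$. Suppose all good agents use a threshold $\theta$ with $|\bar v(a)-\theta|\ge s'$. The other agents shift the mean truncated threshold by at most $3\gamma$. So $\bar b$ has the sign of $\bar v(a)-\theta$, and $|\bar b|\ge(s'-3\gamma)/2\ge\gamma$. By Lemma~\ref{lem:locate}, each good agent estimates each coordinate of $\bar v$ within $2s'$. After projection onto $\Delta$, its $\ell_1$ error is at most $2Ks'=\beta R/4$. This restores \eqref{eq:sync}, also when a new epoch begins, and completes the induction.

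At termination, good agents have $\|p^i-p_H\|_1\le\beta R_H$. By \eqref{eq:VB} and Lemma~\ref{lem:gap}, their exploitability is at most
\[
\eps/2+2L(\beta R_H+2\gamma+2/N)+\beta R_H\le3\eps/4.
\]
Exploitability never exceeds 1. The probability that $\mathcal G$ fails or that agent $i$ is not good is at most $3Q\gamma^2\le\eps/4$. The theorem follows.
\end{proof}

The algorithm uses $N$ only to set the lengths of the tests, and longer tests are harmless. So the theorem also holds with any known lower bound on $N$ in its place. In particular, one algorithm with $O(\log^2(1/\eps))$ rounds works for all $N\ge\max(\eps^{-2},C/\eps)$. Solving for $\eps$, and using $\log(1/\eps)\le\log N$, gives the following rate.

\begin{corollary}[Rate for a given horizon]
Under Assumptions~\ref{ass:F} and~\ref{ass:noise}, for all $N$ and $T$ there is a $T$-round IL algorithm with bandit feedback such that
\[
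\E[\Ex^i]\le e^{-c\sqrt T}+\frac{C\log N}{\sqrt{NT}}+\frac CN\qquad\text{for every }i.
\]
\end{corollary}

\section{Lower Bounds in the Full Feedback Case}\label{sec:lower}

The bounds of this section hold with full feedback, and therefore also with bandit feedback. All constants here are absolute. We take $K=2$ and standard Gaussian noise, and we write $x$ for the mass on action 1. Let $\mathcal F$ be the class of games
\[
F(x)=\Big(\frac12+\frac{g(x)}4,\ \frac12\Big),
\]
where $g:[0,1]\to\R$ has a zero and has slopes in $[-\frac32,-\frac12]$. These congestion games satisfy Assumption~\ref{ass:F} with $L=1$ and $\lambda=1/16$.

\subsection{The Statistical Limit}

\begin{theorem}[Pooled samples]\label{thm:pooled}
Let $1/N\le\eps\le1/256$. Every algorithm that is $\eps$-accurate on $\mathcal F$ has $T>2^{-12}/(N\eps^2)$. This holds even if a coordinator sees all observations and chooses all actions and returned policies.
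\end{theorem}

\begin{proof}
Let $\delta=128\eps$ and $g_\pm(x)=\frac12\pm\delta-x$. For a returned profile with $x=\frac1N\sum_i\pi^i(1)$,
\[
V^i_1-V^i_2=\frac14\Big(\frac12\pm\delta-x-\frac{1-\pi^i(1)}N\Big).
\]
So the average exploitability is at least $\delta/16$ if $x\le1/2$ under $g_+$, and also if $x>1/2$ under $g_-$. By the chain rule, the KL divergence between the two laws of the entire history is $NT\delta^2/8$. If $NT\delta^2\le4$, Pinsker's inequality bounds their total variation distance by $1/2$. One of the two errors then has probability at least $1/4$. In that game, the expected average exploitability is at least $\delta/64>\eps$.
\end{proof}

\subsection{The Price of Independence}

If $N$ exceeds a suitable power of $1/\eps$, a coordinator can perform each step of \eqref{eq:adm} in one round, and so finish in $O(\log(1/\eps))$ rounds. We show that independent learners cannot.

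The idea is as follows. We hide the equilibrium at a point $\theta$ very close to 0. For the population to reproduce $\theta$ accurately, many of its digits must first be amplified through many scales. We add independent roughness to $g$ at each of these scales. Information can then cross a scale only in certain \emph{critical} rounds, and each round is critical for only a few scales.

\textbf{The random game.} Let $N\ge1/\eps$ and set
\[
k=\log(1/\eps),\qquad m=\eps^{1/8},\qquad r_j=mk^{10j},\qquad J=\Big\lfloor\frac k{320\log k}\Big\rfloor.
\]
Then $r_J\le m^{3/4}$. We assume that $k$ is sufficiently large and that $1\le T\le k^2$. Terms $o(1)$ tend to zero as $k\to\infty$, uniformly in $N$ and in the algorithm.

Draw $\sqrt\theta$ uniformly from $[\sqrt m,\sqrt{2m}]$, and independently draw i.i.d.\ standard Gaussians $\xi_{j,l}$. With $\psi(u)=\cos(\pi u/2)\mathbf 1\{|u|<1\}$, define
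\[
W_j(x)=\frac{r_j}{k^3}\sum_{l\ge2}\xi_{j,l}\,\psi\Big(\frac{2x}{r_j}-l\Big),\qquad g(x)=\theta-x+\sum_{j=1}^JW_j(x).
\]
We keep only the terms that are nonzero somewhere on $[0,1]$. There are at most $3k/m$ of them. The construction has three properties.
\begin{itemize}
\item Every $W_j$ vanishes on $[0,2m]$. So $g(0)=\theta$ and $g(\theta)=0$.
\item For $x\ge r_j$, the variable $k^3W_j(x)/r_j$ is standard Gaussian. Values of $W_j$ at points more than $r_j$ apart involve disjoint sets of coefficients.
\item With probability $1-o(1)$, all $|\xi_{j,l}|\le k$. In that case $|W_j|\le2r_j/k^2$ and $W_j$ is $2\pi/k^2$-Lipschitz, so the game belongs to $\mathcal F$.
\end{itemize}

\textbf{The population's response.} Fix an IL algorithm, in which different agents may use different rules. If it uses shared randomness, fix that too. For $1\le t\le T$, let $x_t$ be the fraction of agents playing action 1 in round $t$, and let $y_t=g(x_t)$. Put $x_0=0$ and $y_0=\theta$. Let $x_{T+1}$ be the average returned probability of action 1.

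For a fixed $u\in\R^{t-1}$, imagine running each agent with noisy observations of $(\frac12+\frac{u_s}4,\frac12)$ in the rounds $s<t$. Let $P_t(u)$ be the expected value of $x_t$ in this experiment. The function $P_t$ depends only on the algorithm.

Let $\mathcal G$ be the event that all $|\xi_{j,l}|\le k$ and that
\[
|x_t-P_t(y_1,\dots,y_{t-1})|\le m^2\qquad\text{for }1\le t\le T+1.
\]

\begin{lemma}[Bounded gain]\label{lem:response}
We have $\P(\mathcal G)=1-o(1)$. Moreover, for all $t,u,u'$,
\begin{equation}\label{eq:hell}
\big|\sqrt{P_t(u)}-\sqrt{P_t(u')}\big|\le\|u-u'\|/4.
\end{equation}
\end{lemma}

\begin{proof}
We can write $P_t(u)=\int\varphi f_u$, where $0\le\varphi\le1$ and $f_u$ is the Gaussian density of one agent's observations. By the triangle inequality in $L^2$, the square of the left side of \eqref{eq:hell} is at most
\[
\int\big(\sqrt{f_u}-\sqrt{f_{u'}}\big)^2\le\mathrm{KL}(f_u\,\|\,f_{u'})=\|u-u'\|^2/32.
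\]

For the first claim, fix $g$. Each $y_t$ lies in the set $g(\{0,1/N,\dots,1\})$. Run the imagined experiment for every sequence $u$ from this set, always using the agents' actual private randomness and noise. For a fixed $u$, the outcome is an average of $N$ independent variables in $[0,1]$. Since $m^2\ge N^{-1/4}$, Hoeffding's inequality bounds the probability of a deviation larger than $m^2$ by $2e^{-2\sqrt N}$. There are at most $(T+1)(N+1)^T$ sequences, and $T\le\log^2N$. So with probability $1-o(1)$ no such deviation occurs. The realized sequences are among those considered.
\end{proof}

\textbf{Critical rounds.} For $1\le t\le T$, let $n_t(r)=\#\{0\le s<t:|x_s-x_t|\le r\}$. Call round $t$
\begin{itemize}
\item \emph{$j$-fresh} if $n_t(r_j)=0$;
\item \emph{$j$-critical} if $n_t(r_j)\ge\max(1,2n_t(r_{j-1}))$.
\end{itemize}
The count $n_t(r_j)$ is nondecreasing in $j$ and at most $T$. So each round is $j$-critical for at most $1+\log_2T$ values of $j$. Consequently, in every execution, some $j\in\{1,\dots,J\}$ has at most
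\begin{equation}\label{eq:nstar}
n^*=T(1+\log_2T)/J
\end{equation}
critical rounds.

\begin{lemma}[Few critical rounds reveal few digits]\label{lem:decode}
Fix $j\in\{1,\dots,J\}$. The probability that $\mathcal G$ holds, at most $n^*$ rounds are $j$-critical, and $|x_{T+1}-\theta|\le m^2$, is at most $k^{-2}+5m^{1/4}k^{13n^*}$.
\end{lemma}

\begin{proof}
We reconstruct the execution approximately from a short advice string and from data that are almost independent of $\theta$.

\emph{Step 1: a decoder.} Let $g_j(x)=-x+\sum_{j'\ne j}W_{j'}(x)$, so that $g=\theta+g_j+W_j$. The decoder is given $g_j$, a vector $U\in\R^T$, and \emph{advice}. The advice consists of a set $\mathcal D$ of rounds and an integer $z_t$ for each $t\in\mathcal D$. Starting from $\tilde x_0=\tilde y_0=0$, the decoder computes
\begin{gather*}
\tilde x_t=P_t(\tilde y_1,\dots,\tilde y_{t-1}),\qquad I_t=\{0\le s<t:|\tilde x_s-\tilde x_t|\le r_j/2\},\\
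\tilde y_t=\begin{cases}
g_j(\tilde x_t)+z_tr_{j-1}&\text{if }t\in\mathcal D,\\
\text{the lower median of }(\tilde y_s)_{s\in I_t}&\text{if }t\notin\mathcal D\text{ and }I_t\ne\emptyset,\\
g_j(\tilde x_t)+r_jU_t/k^3&\text{otherwise.}
\end{cases}
\end{gather*}
Its output is $\sqrt{\tilde x_{T+1}}$. Let $\mathcal L(g_j,U)$ be the set of outputs over all advice with $|\mathcal D|\le n^*$ and all $|z_t|\le k^{10}$. This set has at most $(1+T(2k^{10}+1))^{n^*}\le k^{13n^*}$ elements.

\emph{Step 2: its inputs.} We build $U$ and one advice string round by round, alongside the real execution. Put $t$ in $\mathcal D$ exactly when it is $j$-critical, and then choose $z_t$ to minimize $|\tilde y_t-y_t|$. If $t$ is $j$-fresh, let
\[
Z_t=\frac{k^3}{r_j}W_j(x_t),\qquad\delta_t=\frac{k^3}{r_j}\big(\theta+g_j(x_t)-g_j(\tilde x_t)\big).
\]
Otherwise let $Z_t$ be a new independent standard Gaussian, and let $\delta_t=0$. Set
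\[
U_t=Z_t+k^{-3}\clip(k^3\delta_t).
\]

Reveal $\theta$, $g_j$, and all private randomness and noise at the start. Reveal each $\xi_{j,l}$ only when it is first needed to evaluate some $W_j(x_t)$, and reveal $Z_t$ in round $t$. Then $x_t$, $\tilde x_t$ and $\delta_t$ are determined by what was revealed before round $t$. In a fresh round, $x_t>r_j$ and $W_j(x_t)$ involves only unrevealed coefficients. So in every round, $U_t$ is conditionally Gaussian with variance 1 and mean in $[-k^{-3},k^{-3}]$.

Let $U'$ be a standard Gaussian vector independent of $(\theta,g_j)$. By the chain rule and convexity, the KL divergence of the law of $(\theta,g_j,U)$ from that of $(\theta,g_j,U')$ is at most $Tk^{-6}/2$. Their total variation distance is therefore at most $k^{-2}$. The variable $\sqrt\theta$ is independent of $(g_j,U')$ and has density at most $2.5/\sqrt m$. Hence
\begin{equation}\label{eq:list}
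\P\Big(\operatorname{dist}\big(\sqrt\theta,\mathcal L(g_j,U)\big)\le m^{3/4}\Big)\le k^{-2}+5m^{1/4}k^{13n^*}.
\end{equation}

\emph{Step 3: its accuracy.} On $\mathcal G$, both $g$ and $g_j$ are $\frac32$-Lipschitz. We show by induction that on this event,
\begin{equation}\label{eq:track}
|\tilde y_t-y_t|\le2(t+1)r_{j-1}\qquad(0\le t\le T).
\end{equation}
For $t=0$, this follows from $\theta\le2m$. Suppose it holds before round $t$, where $t\le T+1$. The real and decoded histories are then within Euclidean distance $2(T+1)\sqrt T\,r_{j-1}\le4k^3r_{j-1}$. By \eqref{eq:hell} and the definition of $\mathcal G$,
\begin{equation}\label{eq:xclose}
\big|\sqrt{\tilde x_t}-\sqrt{P_t(y_1,\dots,y_{t-1})}\big|\le k^3r_{j-1},\qquad|\tilde x_t-x_t|\le3k^3r_{j-1}\le r_j/8.
\end{equation}
The second bound also holds in all earlier rounds. So $I_t$ contains every $s<t$ with $|x_s-x_t|\le r_{j-1}$, and contains only $s$ with $|x_s-x_t|\le r_j$. Also,
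\[
|\theta+g_j(x_t)-g_j(\tilde x_t)|\le7k^3r_{j-1}.
\]
For $t\le T$, there are three cases.
\begin{itemize}
\item If $t$ is fresh, then $I_t=\emptyset$ and $|\delta_t|\le7k^{-4}\le k^{-3}$. No clipping occurs, and $\tilde y_t=y_t$.
\item If $t$ is critical, then $|\tilde y_t-y_t|\le r_{j-1}$. Moreover $|y_t-g_j(\tilde x_t)|\le2r_j/k^2+7k^3r_{j-1}\le r_j/2$, so $|z_t|\le k^{10}$.
\item Otherwise $n_t(r_{j-1})>n_t(r_j)/2\ge|I_t|/2$. A strict majority of the indices $s\in I_t$ thus satisfy $|\tilde y_s-y_t|\le2tr_{j-1}+\frac32r_{j-1}$. The median satisfies the same bound.
\end{itemize}
This proves \eqref{eq:track}.

On the event in the statement of the lemma, the advice is therefore within the allowed range, so $\sqrt{\tilde x_{T+1}}\in\mathcal L(g_j,U)$. On that event we also have $|P_{T+1}(y_1,\dots,y_T)-\theta|\le2m^2$. Since $\theta\ge m$, \eqref{eq:xclose} gives
\[
\big|\sqrt{\tilde x_{T+1}}-\sqrt\theta\big|\le k^3r_{j-1}+2m^{3/2}\le m^{3/4}.
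\]
The lemma now follows from \eqref{eq:list}.
\end{proof}

\begin{theorem}[Lower bound for independent learning]\label{thm:lower}
There are absolute constants $c,\eps_0>0$ with the following property. Let $\eps\le\eps_0$ and $N\ge1/\eps$. Every IL algorithm that is $\eps$-accurate on $\mathcal F$ has
\[
T\ge c\,\frac{\log^2(1/\eps)}{(\log\log(1/\eps))^3}.
\]
This holds even if the agents have full feedback, distinct identities and shared randomness.
\end{theorem}

\begin{proof}
Suppose $1\le T\le ck^2/\log^3k$. By \eqref{eq:nstar}, $n^*=O(ck/\log k)$. For small enough $c$, this gives $k^{13n^*}\le e^{k/64}=m^{-1/8}$. Some level always has at most $n^*$ critical rounds. Summing Lemma~\ref{lem:decode} over $j$ therefore gives
\[
\P\big(\mathcal G\text{ and }|x_{T+1}-\theta|\le m^2\big)\le J(k^{-2}+5m^{1/8})=o(1).
\]
By Lemma~\ref{lem:response}, with probability $1-o(1)$ the game lies in $\mathcal F$ and $x=x_{T+1}$ satisfies $|x-\theta|>m^2$. This holds for each value of the shared randomness, and hence after averaging over it.

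On this event, $|g(x)|\ge m^2/2$. Suppose agent $i$ plays action 1 and the others play their returned policies. The fraction on action 1 then differs from $x$ by at most $2/\sqrt N\le2m^4$ in expectation. So for every $i$, the difference $V^i_1-V^i_2$ has the sign of $\theta-x$ and magnitude at least $m^2/10$.

The average probability placed on the worse action is $x\ge m$ if $x>\theta$, and $1-x\ge m$ if $x<\theta$. The average exploitability is thus at least $m^3/10=\eps^{3/8}/10$. Averaging over the random game shows that some game in $\mathcal F$ and some agent have expected exploitability at least $\eps^{3/8}/20>\eps$.
\end{proof}

\section{Discussion and Conclusion}

Fix $K=2$, $L\ge1$, $\lambda\le1/16$ and $\sigma\ge1$, so that the class of games contains $\mathcal F$. Let $T^*(\eps,N)$ be the least number of rounds of an $\eps$-accurate IL algorithm, under either feedback model. For $C/N\le\eps\le\eps_0$, our three theorems give
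\[
\frac{\log^2(1/\eps)}{(\log\log(1/\eps))^3}+\frac1{N\eps^2}\ \lesssim\ T^*(\eps,N)\ \lesssim\ \log^2(1/\eps)\Big(1+\frac1{N\eps^2}\Big).
\]
The upper bound holds for every $K$, with polynomial dependence on $K$. Up to logarithmic factors, additional agents speed up learning in proportion to their number until $N$ is about $\eps^{-2}$. Beyond that point, the time is set by amplification.

The results have limits. We have not closed the logarithmic gaps in the display above, and we do not treat accuracies below order $1/N$. The constants are large, so Algorithm~\ref{alg:main} establishes a rate and is not proposed as a practical method. It needs a common round counter and agents who follow the protocol. Its guarantee concerns the returned policies, and play during a vote is generally far from equilibrium.

Two questions seem especially natural. Theorem~\ref{thm:lower} uses roughness at many scales, and we do not know whether payoffs with a Lipschitz derivative allow $O(\log(1/\eps))$ rounds. Remark~\ref{rem:const} excludes a speedup over the whole monotone class, but leaves open how much a weaker form of congestion than strong monotonicity can provide.

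\appendix

\section{Proofs of Technical Results}

\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

Let $\mathcal W$ denote the collection of all action--weight pairs. Given $\mathcal W$, the ballots are independent. Each is a 1-Lipschitz function of a weighted noise sum that is $\sqrt2\kappa\sigma/\sqrt M$-sub-Gaussian. Its distance from the value of that function at zero is bounded by the absolute value of the noise sum. So each centered ballot is $O(1/\sqrt M)$-sub-Gaussian, and
\[
\P\big(|\bar b-\E[\bar b\mid\mathcal W]|>u/2\big)\le2\exp(-cu^2NM).
\]

Now change the pair of one agent $j$ in one round. The conditional mean of $b^j$ changes by at most $2\kappa(2+\sigma)/M$. The empirical distribution in that round moves by at most $\sqrt2/N$, so every other ballot changes by at most $\sqrt2\kappa L/(NM)$. Thus $\E[\bar b\mid\mathcal W]$ changes by $O(1/(NM))$. It is a function of at most $2NM$ independent pairs, so McDiarmid's inequality gives
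\[
\P\big(|\E[\bar b\mid\mathcal W]-\E\bar b|>u/2\big)\le2\exp(-cu^2NM).
\]
Adding the two bounds proves the lemma. \qed

\subsection{Stability of the Projection}

\begin{lemma}\label{lem:proj}
For all $p,p'\in\Delta$ and $z\in\R^K$, we have $\|\Pi_{X_h(p)}(z)-\Pi_{X_h(p')}(z)\|_1\le4\|p-p'\|_1$.
\end{lemma}

\begin{proof}
We have $X_h(p)=\{q:\sum_aq(a)=1,\ l_a\le q(a)\le u_a\}$, where $l_a=(p(a)-\ell_h(p,a))_+$ and $u_a=p(a)+\ell_h(p,a)$. Both limits are 2-Lipschitz in $p(a)$. Coordinate $a$ of the projection is the truncation of $z(a)-\xi$ to $[l_a,u_a]$, where the scalar $\xi$ makes the coordinates sum to 1.

Replace the limits for $p$ by those for $p'$, keeping $\xi$ fixed. This moves the vector by at most $2\|p-p'\|_1$ in $\ell_1$, and changes its sum by at most the same amount. Adjusting $\xi$ to restore the sum moves all coordinates in one direction. It therefore adds at most another $2\|p-p'\|_1$.
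\end{proof}

\end{document}
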